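# One-Sided Maximality Conditions for the Sum of Two Maximal Monotone Operators in Reflexive Spaces and Application to Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator on a real reflexive Banach space, and let $C$ be an arbitrary set meeting $D(T)$. We determine exactly when $T+A$ is maximal monotone for every maximal monotone $A$ with $C\subseteq D(A)$. If $C\cap D(T)$ has at least two points, this happens if and only if every set of functionals that is pointwise bounded above on $D(T)-C$ is bounded. This yields a converse to the sum theorem of Attouch, Riahi, and Théra in which $T$ is held fixed. We also prove that a maximal monotone operator on such a space is quasibounded if and only if $0$ is an interior point of its domain. Hence the maximality conditions of Browder and Hess and of Asfaw imply Rockafellar's condition. Finally, we characterize the operators $T$ whose variational inequalities are solvable on every bounded closed convex set through a given point of $D(T)$.

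## 1. Preliminaries

Throughout, $X\neq\{0\}$ is a real reflexive Banach space. Our results do not depend on the choice of an equivalent norm, so by Troyanski's theorem we take $X$ and $X^*$ to be locally uniformly convex. The normalized duality mapping $J:X\to X^*$ is then a bounded monotone homeomorphism, and

$$\langle Jx_n-Jx,\,x_n-x\rangle\to0\quad\Longrightarrow\quad x_n\to x. \tag{1}$$

We write $D(T)$, $R(T)$, and $G(T)$ for the domain, range, and graph of $T:X\supseteq D(T)\to2^{X^*}$, and $D(\phi)$ for the effective domain of a function $\phi$. For $E\subseteq X$, $I_E$ is the indicator function, and for $x\in E$,

$$N_E(x)=\{e^*:\langle e^*,y-x\rangle\le0\text{ for all }y\in E\}.$$

We call $E$ "absorbing" if $\bigcup_{\lambda>0}\lambda E=X$. The support function of a nonempty set $W\subseteq X^*$ is $\sigma_W(x)=\sup_{w^*\in W}\langle w^*,x\rangle$. An inequality $w^*\le p$ between a functional and a function is meant pointwise on $X$.

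If $T$ is maximal monotone and $x\in D(T)$, then $Tx$ is closed and convex, and

$$Tx+N_{D(T)}(x)=Tx. \tag{2}$$

Monotonicity alone gives

$$\sigma_{Tx}(a-x)<\infty\quad\text{for all }a\in D(T). \tag{3}$$

**Definition 1.** Let $T:X\supseteq D(T)\to2^{X^*}$ be monotone.

(i) $T$ is "quasibounded" if, for each $M>0$, the set
$$\{x^*:(x,x^*)\in G(T),\ \|x\|\le M,\ \langle x^*,x\rangle\le M\|x\|\}$$
is bounded. It is "strongly quasibounded" if the same holds with $\langle x^*,x\rangle\le M$ as the last inequality.

(ii) $\Lambda(T)$ is the set of all $y\in X$ such that, for each $M>0$,
$$\inf\{\langle x^*,x-y\rangle:(x,x^*)\in G(T),\ \|x\|\le M\}>-\infty .$$

The notions in (i) are due to Browder and Hess [1], and the inequality in (ii) is the one used by Asfaw [2]. The set $\Lambda(T)$ is convex and contains $D(T)$.

We use the following results of Rockafellar; see [3–5].

**Lemma 2.** *The following hold in any reflexive space which is strictly convex together with its dual.*

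(i) *A monotone operator $T$ is maximal if and only if $T+J$ is surjective.*

(ii) *If $T$ and $A$ are maximal monotone and $\operatorname{int}D(T)\cap D(A)\ne\emptyset$, then $T+A$ is maximal monotone.*

(iii) *The subdifferential of a proper, convex, lower semicontinuous function is maximal monotone.*

(iv) *A monotone operator is locally bounded at each interior point of its domain.*

**Definition 3.** The "barrier cone" of a nonempty set $W\subseteq X^*$ is the convex cone $P=D(\sigma_W)$. It is "proper" if $P\ne X$. A "gauge" of $P$ is a lower semicontinuous sublinear function $p\ge\|\cdot\|$ with $D(p)=P$, for example $p=\|\cdot\|+\max\{\sigma_W,0\}$.

By the uniform boundedness principle, $P$ is proper if and only if $W$ is unbounded. A proper barrier cone is either dense, in which case it has empty interior, or contained in a half-space $\{x:\langle e^*,x\rangle\le0\}$ with $e^*\ne0$.

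Browder and Hess [1] proved that the sum of maximal monotone operators $T$ and $A$ is maximal if $T$ is quasibounded and $0\in D(T)\cap D(A)$. For operators whose domains meet, Asfaw [2, Theorems 5 and 10] obtained the same conclusion under either of the conditions

(I) $\operatorname{int}\Lambda(T)\cap\Lambda(A)\ne\emptyset$;

(II) $T$ is quasibounded and $0\in\Lambda(A)$.

These conditions are one-sided. All that is asked of $A$ is that a given point belong to $D(A)$ or to $\Lambda(A)$, and the rest is asked of $T$. This raises the question studied here:

*If all we know about $A$ is that $D(A)$, or $\Lambda(A)$, contains a given set $C$, what is the weakest hypothesis on $T$ that makes $T+A$ maximal?*

Theorem 8 answers this with a necessary and sufficient condition. The set $C$ is only assumed to meet $D(T)$; it need not be closed or convex. Theorem 11 and Corollary 12 then show that (I) and (II) are not weaker than Rockafellar's condition. Theorem 14 and Example 15 identify the operators that do go beyond it when $C$ is a single point.

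The standard general condition in terms of domains is that

$$\bigcup_{\lambda>0}\lambda\,\bigl(D(T)-D(A)\bigr)\quad\text{is a closed subspace of }X. \tag{4}$$

Its sufficiency is due to Attouch, Riahi, and Théra [6]; see also Chu [7] and Simons [8]. The finer criteria of Brézis, Crandall, and Pazy [9] and of Boţ, Grad, and Wanka [10] use the whole graphs of both operators. Corollary 10 gives a converse to the sufficiency of (4) when the domains share at least two points.

The closest earlier converse known to us is that of Ernst and Théra [11]. They showed that the Moreau–Rockafellar–Robinson condition is, in a suitable sense, necessary for the sum formulas of convex analysis. Their result concerns convex functions. Here one summand is a fixed, arbitrary maximal monotone operator, so the obstruction has to be found inside a graph that we cannot choose. Reflexivity cannot be dropped from our sufficiency statements, since Yang [12] has shown that Lemma 2(ii) fails on $c_0$ and $\ell^1$.

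The next two lemmas are versions of the usual uniform boundedness argument (compare [2, 8, 9]), with an exact penalty in place of the Yosida approximant.

**Lemma 4.** *Let $T$ be maximal monotone. Then $\Lambda(T)\subseteq\overline{D(T)}$. If $T$ is quasibounded or $\Lambda(T)$ is absorbing, then $0\in D(T)$.*

*Proof.* By Lemma 2, for each $n$ there are $(x_n,x_n^*)\in G(T)$ and $w_n^*\in n\,\partial\|\cdot\|(x_n)$ with $x_n^*+w_n^*+Jx_n=0$. Thus

$$\langle x_n^*,x_n\rangle=-n\|x_n\|-\|x_n\|^2\le0. \tag{5}$$

Fix $(a,a^*)\in G(T)$. If $\|x_n\|\ge\|a\|$, then $\langle w_n^*,x_n-a\rangle\ge0$, and monotonicity gives $\langle Jx_n,x_n-a\rangle\le\|a^*\|\|x_n-a\|$. Hence $\{x_n\}$ is bounded. If $0\in\Lambda(T)$, then (5) forces $x_n\to0$. By translation, this proves the first assertion.

Under either hypothesis of the second assertion, $\{x_n^*\}$ is bounded. For quasibounded $T$ this follows from (5). In the other case, note that $\langle x_n^*,y\rangle\le\langle x_n^*,y-x_n\rangle$ is bounded above for each $y\in\Lambda(T)$, so the barrier cone of $\{x_n^*\}$ is $X$. Therefore $\|w_n^*\|<n$ for large $n$, which is possible only if $x_n=0$. □

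**Lemma 5.** *Let $T$ and $A$ be maximal monotone with $D(T)\cap D(A)\ne\emptyset$. If $\Lambda(T)-\Lambda(A)$ lies in no proper barrier cone, then $T+A$ is maximal monotone and $0\in\operatorname{int}(D(T)-D(A))$.*

*Proof.* We may assume that $0\in D(T)\cap D(A)$. Fix $f^*\in X^*$ and any $s_n\in X$ with $\|s_n\|\le1/n$. Give $X\times X$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. Apply Lemma 2 to the maximal monotone operator $(x,y)\mapsto Tx\times Ay$ and the subdifferential of $(x,y)\mapsto n\|y-x+s_n\|$. We obtain $(x_n,x_n^*)\in G(T)$, $(y_n,y_n^*)\in G(A)$, and $w_n^*\in n\,\partial\|\cdot\|(y_n-x_n+s_n)$ such that

$$x_n^*+Jx_n=f^*+w_n^*,\qquad y_n^*+Jy_n=-w_n^*. \tag{6}$$

Here $\langle w_n^*,x_n-y_n\rangle\le\langle w_n^*,s_n\rangle\le1$. Pair the equations with $x_n$ and $y_n$, respectively, and add. Monotonicity at the origin gives

$$\|x_n\|^2+\|y_n\|^2\le1+\mathrm{const}\cdot(\|x_n\|+\|y_n\|),$$

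so both sequences are bounded. For $d\in\Lambda(T)$ and $c\in\Lambda(A)$, (6) yields

$$\langle w_n^*,d-c\rangle\le\langle x_n^*+Jx_n-f^*,d-x_n\rangle+1+\langle y_n^*+Jy_n,c-y_n\rangle ,$$

and the right side is bounded above. By hypothesis, $\{w_n^*\}$ is bounded. For large $n$ we therefore have $\|w_n^*\|<n$, and so $x_n-y_n=s_n$.

Since $\{s_n\}$ was arbitrary, $0\in\operatorname{int}(D(T)-D(A))$. The choice $s_n=0$ gives $f^*\in R(T+A+2J)$. By Lemma 2(i), $\frac12(T+A)$ is maximal, and hence so is $T+A$. □

The necessity proofs rest on the following two lemmas. The first says that if $D(T)$ lies in a dense proper barrier cone, then the values of $T$ can be driven to infinity by steps that are almost nonpositive on that cone, while the base point hardly moves.

**Lemma 6.** *Let $T$ be maximal monotone, and let $p$ be a gauge of a dense proper barrier cone $P\supseteq D(T)$. Let $a\in D(T)$ and $\varepsilon>0$. Then there are $z\in X$ with $\|z-a\|<\varepsilon$ and $(x_k,x_k^*)\in G(T)$ such that*

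$$\|x_k^*\|\to\infty,\qquad\|x_k^*\|\,\|x_k-z\|\to0, \tag{7}$$

$$x_{k+1}^*-x_k^*\le2^{-k}p,\qquad|\langle x_{k+1}^*-x_k^*,z\rangle|\le2^{-k}\quad(k\ge1). \tag{8}$$

*In particular, $x_k\to z$, and $\langle x_k^*,x_k\rangle$ and $\langle x_k^*,z\rangle$ converge to the same finite limit.*

*Proof. Step 1.* Given $(u,u^*)\in G(T)$ and $\rho>0$, we construct $(u_n,u_n^*)\in G(T)$ and positive numbers $\eta_n\to0$ such that

$$u_n\to u,\qquad u_n^*\rightharpoonup u^*,\qquad\|u_n^*-u^*\|\to\rho,\qquad u_n^*-u^*\le\eta_np. \tag{9}$$

Since $P$ has empty interior, there are $y_n\notin P$ with $y_n\to u$. Put

$$V_n=\{w^*:w^*\le p/n\},\qquad W_n=\{w^*\in V_n:\|w^*\|\le\rho\}.$$

Then $\sigma_{V_n}=p/n$, and $W_n$ is a weakly compact convex set containing $0$. Apply Lemma 2 to $T$ and the subdifferential of the continuous convex function $x\mapsto\sigma_{W_n}(y_n-x)$. We obtain $(u_n,u_n^*)\in G(T)$ and a maximizer $w_n^*$ of $\langle\cdot,y_n-u_n\rangle$ over $W_n$ such that

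$$u_n^*+Ju_n=u^*+Ju+w_n^*. \tag{10}$$

Suppose that $\|w_n^*\|<\rho$. Then $w_n^*$ is a local, hence global, maximizer over the convex set $V_n$. Thus $p(y_n-u_n)<\infty$, and $y_n\in P+D(T)\subseteq P$, a contradiction. Hence $\|w_n^*\|=\rho$.

Because $0\in W_n$, we have $\langle w_n^*,y_n-u_n\rangle\ge0$. By (10) and monotonicity,

$$0\le\langle Ju_n-Ju,u_n-u\rangle\le\langle w_n^*,u_n-u\rangle\le\langle w_n^*,y_n-u\rangle\to0 .$$

By (1), $u_n\to u$, and so $Ju_n\to Ju$. Every weak cluster point of $\{w_n^*\}$ is nonpositive on the dense set $P$, so $w_n^*\rightharpoonup0$. Now (10) gives (9) with $\eta_n=1/n+\|Ju_n-Ju\|$.

*Step 2.* We may assume that $\varepsilon\le1$. Start with $x_1=a$ and any $x_1^*\in Ta$. When the first $k$ points have been chosen, put $r_k=k+\sum_{j\le k}\|x_j^*\|$ and apply Step 1 at $(x_k,x_k^*)$ with $\rho=\frac32r_k$. This gives $(x_{k+1},x_{k+1}^*)\in G(T)$ such that, with $d_k^*=x_{k+1}^*-x_k^*$,

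$$r_k\le\|d_k^*\|\le2r_k,\quad d_k^*\le2^{-k}p,\quad|\langle d_k^*,x_k\rangle|\le2^{-k-1},\quad\|x_{k+1}-x_k\|\le\frac{2^{-k-3}\varepsilon}{r_k}.$$

Since $r_k\ge1$ is increasing, $\{x_k\}$ converges to a point $z$ with $\|z-x_k\|\le2^{-k-2}\varepsilon/r_k$. In particular $\|z-a\|<\varepsilon$. The inequalities $\|x_{k+1}^*\|\ge k$ and $\|x_k^*\|\le r_k$ give (7). Finally,

$$|\langle d_k^*,z\rangle|\le2^{-k-1}+2r_k\|z-x_k\|\le2^{-k},$$

which completes (8). □

The second lemma turns a sequence of this kind into a convex function that is subdifferentiable at every point of $C$.

**Lemma 7.** *Let $T$ be monotone, $C\subseteq X$, $z\in X$, and $g_k^*\in X^*$ with $\|g_k^*\|\to\infty$. Assume the following.*

(a) *For each $c\in C$ there is $M(c)\in[0,\infty)$ with $\langle g_{k+1}^*-g_k^*,z-c\rangle\le2^{-k}M(c)$ for all $k$.*

(b) *$\liminf_k\langle x^*-g_k^*,x-z\rangle\ge0$ for each $(x,x^*)\in G(T)$.*

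(c) *There are $v\in X\setminus\{0\}$ and a real number $\beta\le\limsup_k\langle g_k^*,v\rangle$ such that $\langle b^*,v\rangle\le\beta$ for all $b^*$ in the possibly empty set $Tz$.*

*Then there is a proper, convex, lower semicontinuous function $\phi$ such that $C\subseteq D(\partial\phi)$ and $T+\partial\phi$ is not maximal monotone.*

*Proof.* Take a subsequence along which $\langle g_k^*,v\rangle$ tends to its upper limit, and apply the uniform boundedness principle to it. We find $h\in X$ and strictly increasing indices $k_j\ge2j+1$ such that

$$\langle g_{k_j}^*,v\rangle>\beta-4^{-j},\qquad\langle g_{k_j}^*,h\rangle\to+\infty .$$

Choose $v^*$ with $\langle v^*,v\rangle=1$, and put $q_j^*=g_{k_j}^*+4^{-j}v^*$. Then

$$\langle q_j^*,v\rangle>\beta\ \text{ for all }j,\qquad\langle q_j^*,h\rangle\to+\infty. \tag{11}$$

Define

$$\phi_j(x)=\langle q_j^*,z-x\rangle+2^{-j}\|x-z\|^2,\qquad\phi=\sup_{j\ge1}\phi_j .$$

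The function $\phi$ is proper, convex, and lower semicontinuous, with $\phi(z)=0$.

For $c\in C$, summing (a) over $k_j\le k<k_{j+1}$ gives

$$\phi_{j+1}(c)-\phi_j(c)\le4^{-j}\bigl(M(c)+\|v^*\|\|c-z\|\bigr)-2^{-j-1}\|c-z\|^2 .$$

If $c\ne z$, the right side is negative for large $j$. If $c=z$, all $\phi_j(c)$ vanish. In both cases $\phi(c)=\phi_j(c)$ for some $j$, and then $\emptyset\ne\partial\phi_j(c)\subseteq\partial\phi(c)$. Thus $C\subseteq D(\partial\phi)$.

Next, let $x^*\in Tx$ and $y^*\in\partial\phi(x)$. For every $j$,

$$\langle y^*,x-z\rangle\ge\phi(x)\ge-\langle q_j^*,x-z\rangle .$$

Letting $j\to\infty$ and using (b), we get $\langle x^*+y^*,x-z\rangle\ge0$.

If $T+\partial\phi$ were maximal, its graph would therefore contain $(z,0)$. That is, there would be $b^*\in Tz$ with $-b^*\in\partial\phi(z)$. By (c) and (11), $\langle q_j^*-b^*,v\rangle>0$ for all $j$, and $\langle q_j^*-b^*,h\rangle\ge1$ for all but finitely many $j$. For large $\lambda>0$, the vector $d=h+\lambda v$ thus satisfies $\langle q_j^*-b^*,d\rangle\ge1$ for all $j$. It follows that

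$$\phi(z+td)\le-t\langle b^*,d\rangle-t+t^2\|d\|^2\qquad(t>0).$$

For small $t$ this contradicts $-b^*\in\partial\phi(z)$. □

## 2. Main Results

If $D(T)$ is a single point, then $T+A=T$ whenever the domains meet. Leaving this case aside, the question has the following answer.

**Theorem 8.** *Let $T:X\supseteq D(T)\to2^{X^*}$ be maximal monotone, with at least two points in $D(T)$. Let $C\subseteq X$ and $x_0\in C\cap D(T)$. The following are equivalent.*

(i) *$T+A$ is maximal monotone for every maximal monotone $A$ with $C\subseteq\Lambda(A)$ and $D(T)\cap D(A)\ne\emptyset$.*

(ii) *$T+A$ is maximal monotone for every maximal monotone $A$ with $C\subseteq D(A)$.*

(iii) *$T+\partial\phi$ is maximal monotone for every proper, convex, lower semicontinuous $\phi$ with $C\subseteq D(\partial\phi)$.*

(iv) *Both of the following hold:*

- (H1) *$Tx_0+\mathbb Re^*=X^*$ for every nonzero $e^*\in X^*$ that is nonpositive on $D(T)-C$;*
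- (H2) *$D(T)-C$ lies in no dense proper barrier cone.*

*Proof.* We may assume that $x_0=0$, so that $D(T)-C$ contains both $D(T)$ and $-C$. The implications (i) ⇒ (ii) ⇒ (iii) are clear.

*(iv) implies (i).* Let $A$ be as in (i). By Lemma 5, we may assume that $\Lambda(T)-\Lambda(A)$ lies in a proper barrier cone. This cone contains $D(T)-C$, so by (H2) it is not dense. Hence some $e^*\ne0$ is nonpositive on it, and (H1) gives $T0+\mathbb Re^*=X^*$.

Since $0\in\Lambda(T)\cap\Lambda(A)$, the functional $e^*$ is nonpositive on $D(T)$ and nonnegative on $D(A)$. Let $a\in D(T)\cap D(A)$. Then $\langle e^*,a\rangle=0$, and (3) shows that $\langle\cdot,a\rangle$ is bounded above on $T0+\mathbb Re^*=X^*$. Therefore $a=0$. By (2),

$$T0+A0=T0+A0+\mathbb Re^*=X^* .$$

Thus $G(T+A)=\{0\}\times X^*$, which is maximal monotone.

In the rest of the proof we use the fact that a nonempty closed convex set $B\subsetneq X^*$ has a support point: there are $b^*\in B$ and $v\in X\setminus\{0\}$ with $\langle b^*,v\rangle=\sigma_B(v)$. One may take for $b^*$ the point of $B$ nearest to a point outside $B$.

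*(iii) implies (H1).* Let $e^*\ne0$ be nonpositive on $D(T)-C$, and put $E=T0+\mathbb Re^*$. The half-space $H=\{x:\langle e^*,x\rangle\ge0\}$ contains $C$, so $T+\partial I_H$ is maximal. By (2), its value at $0$ is $T0-\mathbb R_+e^*=E$. Hence $E$ is closed and convex.

Suppose that $E\ne X^*$, and choose $b^*\in E$ and $v\ne0$ with $\langle b^*,v\rangle=\sigma_E(v)$. Then $\langle e^*,v\rangle=0$, so we may take $b^*\in T0$. By (2), the points $g_k^*=b^*+ke^*$ belong to $T0$. They satisfy the hypotheses of Lemma 7 with $z=0$, $M(c)=0$, and $\beta=\langle b^*,v\rangle$. This contradicts (iii).

*(iii) implies (H2).* Suppose that $D(T)-C$ lies in a dense proper barrier cone $P$, with gauge $p$. Let $z$ and $(x_k,x_k^*)$ be given by Lemma 6.

By (8), the sequence $g_k^*=x_k^*$ satisfies Lemma 7(a) with $M(c)=1+p(-c)$. It also satisfies Lemma 7(b), because for $(x,x^*)\in G(T)$, monotonicity and (7) give

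$$\langle x^*-x_k^*,x-z\rangle\ge\langle x^*-x_k^*,x_k-z\rangle\to0 .$$

In view of (iii), condition (c) of that lemma must fail. This has two consequences.

First, $B=Tz$ is nonempty. Otherwise (c) would hold for any $v$ with $\limsup_k\langle x_k^*,v\rangle=+\infty$, and such a $v$ exists because $\{x_k^*\}$ is unbounded.

Second, $\limsup_k\langle x_k^*,v\rangle<\sigma_B(v)$ for every nonzero $v\in D(\sigma_B)$. Hence the barrier cone $P'$ of $\{x_k^*\}$ contains $D(\sigma_B)$.

The cone $P'$ is proper by (7). It contains $P$, since $x_k^*\le x_1^*+p$ by (8), and so it is dense. Let $p'$ be a gauge of $P'$. We can now use Lemma 6 a second time, for the maximal monotone operator $\partial\sigma_B$.

Since $D(T)$ has a point other than $z$, (3) shows that $B\ne X^*$. Hence $B$ has a support point, that is, $D(\partial\sigma_B)$ contains some $a\ne0$. Apply Lemma 6 to $\partial\sigma_B$, $p'$, $a$, and $\varepsilon=\|a\|$. We obtain $v\ne0$, points $v_k\to v$, and $b_k^*\in B$ such that

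$$\langle b_k^*,v_k\rangle=\sigma_B(v_k),\qquad\|b_k^*\|\to\infty,\qquad b_{k+1}^*-b_k^*\le2^{-k}p'.$$

Moreover, the limit $\beta=\lim_k\langle b_k^*,v\rangle=\lim_k\sigma_B(v_k)$ exists and is finite.

The sequence $g_k^*=b_k^*$ satisfies all three hypotheses of Lemma 7 for the original $T$, $C$, and $z$:

- Condition (a) holds with $M(c)=p'(z-c)$, which is finite because $z-c\in D(T)-C\subseteq P'$.
- Condition (b) holds because $b_k^*\in Tz$.
- Condition (c) holds because $\sigma_B(v)\le\beta$, by lower semicontinuity.

This contradicts (iii) and completes the proof. □

Theorem 8 also decides statement (i) for sets $C$ that do not meet $D(T)$, including $C=\emptyset$. Indeed, (i) holds for $C$ if and only if it holds for $C\cup\{a\}$ for every $a\in D(T)$. Condition (H1) is reminiscent of the geometry of slice-continuous sets, which Ernst, Théra, and Zălinescu [13] used to characterize strict convex separation.

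When there are two common points, the criterion reduces to the validity of the uniform boundedness principle on $D(T)-C$.

**Corollary 9.** *Let $T$ be maximal monotone, and suppose that $C\cap D(T)$ has at least two points. The following are equivalent.*

(i) *The equivalent statements of Theorem 8 hold.*

(ii) *Every subset of $X^*$ that is pointwise bounded above on $D(T)-C$ is bounded.*

(iii) *$0\in\operatorname{int}(D(T)-D(A))$ for every maximal monotone $A$ with $C\subseteq D(A)$.*

*Proof.* Let $x_0\ne x_1$ be points of $C\cap D(T)$. A functional $e^*$ that is nonpositive on $D(T)-C$ vanishes at $x_1-x_0$, so $Tx_0+\mathbb Re^*\ne X^*$ by (3). Thus (H1) says that no such nonzero $e^*$ exists. Together with (H2), this means that $D(T)-C$ lies in no proper barrier cone, which is (ii).

Lemma 5 shows that (ii) implies (iii). It also shows that (iii) implies Theorem 8(ii), because no proper cone contains a neighborhood of $0$. □

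We can now state the converse to the theorem of Attouch, Riahi, and Théra.

**Corollary 10.** *Let $T$ and $A_0$ be maximal monotone, and suppose that $D(T)\cap D(A_0)$ has at least two points. Let $Y$ be the closed affine hull of $D(T)\cup D(A_0)$.*

(i) *$T+A$ is maximal for every maximal monotone $A$ with $D(A_0)\subseteq D(A)$ if and only if $0\in\operatorname{int}(D(T)-D(A_0))$.*

(ii) *$T+A$ is maximal for every maximal monotone $A$ with $D(A_0)\subseteq D(A)\subseteq Y$ if and only if $\bigcup_{\lambda>0}\lambda(D(T)-D(A_0))$ is a closed subspace.*

*In each case, if the condition fails, then maximality fails for some subdifferential $A$ of the stated kind.*

*Proof.* Part (i) is Corollary 9 with $C=D(A_0)$.

For (ii), assume that $0\in D(T)\cap D(A_0)$. Then $Y$ is the closed span of $D(T)-D(A_0)$, and the condition says that this set is absorbing in $Y$. An operator $B$ with $D(B)\subseteq Y$ is maximal monotone on $X$ if and only if its values are invariant under addition of $Y^\perp$ and $x\mapsto\{x^*|_Y:x^*\in Bx\}$ is maximal monotone on $Y$ [14, Lemma 2]. This correspondence is a bijection which respects sums and subdifferentials, so we may assume that $Y=X$. An absorbing set satisfies Corollary 9(ii), which gives sufficiency. Necessity follows from (i).

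The last assertion follows from Theorem 8(iii). □

The choice $A_0=T$ shows that, if $D(T)$ has at least two points, the inclusion $D(T)\subseteq D(A)$ by itself guarantees maximality exactly when $D(T)-D(T)$ is a neighborhood of $0$.

For a concrete case, let $X=L^2(0,1)$, $T=\partial I_{\{u\le1\}}$, and $A_0=\partial I_{\{u\ge0\}}$. No nonzero functional separates the two domains. Nevertheless, Corollary 10 provides a lower semicontinuous convex $\phi$, subdifferentiable at every nonnegative function, for which $T+\partial\phi$ is not maximal.

We turn to the hypotheses of Browder and Hess and of Asfaw. In the next theorem, (i) ⇒ (ii) is due to Browder and Hess [1]. Versions of (iv) ⇒ (i) with $\operatorname{conv}D(T)$ in place of $\Lambda(T)$ are well known [8]. The implication (iii) ⇒ (i) appears to be new.

**Theorem 11.** *For a maximal monotone operator $T:X\supseteq D(T)\to2^{X^*}$, the following are equivalent.*

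(i) *$0\in\operatorname{int}D(T)$.*

(ii) *$T$ is strongly quasibounded.*

(iii) *$T$ is quasibounded.*

(iv) *$\Lambda(T)$ is absorbing.*

*Proof.* Assume (i). By Lemma 2(iv), there are $r,m>0$ such that $T$ is defined and bounded by $m$ on the closed ball of radius $r$ about $0$. Monotonicity gives

$$r\|x^*\|\le\langle x^*,x\rangle+m(\|x\|+r)\quad\text{for all }(x,x^*)\in G(T),$$

which proves (ii). The implications (ii) ⇒ (iii) and (i) ⇒ (iv) are clear.

Assume (iii) or (iv). By Lemma 4, $0\in D(T)$. Suppose that $0\notin\operatorname{int}D(T)$. Lemma 5, with $A=\partial I_{\{0\}}$, shows that $\Lambda(T)$ lies in a proper barrier cone $P$. This already contradicts (iv).

Under (iii), $T0$ is bounded, so $N_{D(T)}(0)=\{0\}$ by (2). Hence $P$ is dense, and $D(T)$ contains a point $a\ne0$. Lemma 6 with $\varepsilon=\|a\|$ gives $(x_k,x_k^*)\in G(T)$ such that $x_k\to z\ne0$, $\langle x_k^*,x_k\rangle$ converges, and $\|x_k^*\|\to\infty$. For some $M$ and all large $k$, we then have $\|x_k\|\le M$ and $\langle x_k^*,x_k\rangle\le M\|x_k\|$. This contradicts (iii). □

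**Corollary 12.** *Let $T$ and $A$ be maximal monotone. Each of (I) and (II) implies $\operatorname{int}D(T)\cap D(A)\ne\emptyset$. Conversely, this condition implies (I), and it implies (II) after a translation.*

*Proof.* Theorem 11, applied to translates of $T$, gives $\operatorname{int}\Lambda(T)=\operatorname{int}D(T)$. Under (I) or (II), the open set $\operatorname{int}D(T)$ therefore meets $\Lambda(A)$. Since $\Lambda(A)\subseteq\overline{D(A)}$ by Lemma 4, it meets $D(A)$. For the converse, move a point of $\operatorname{int}D(T)\cap D(A)$ to the origin and use Theorem 11. □

Thus [2, Theorems 5 and 10] and [1, Theorem 9] apply only to pairs already covered by Rockafellar's theorem. Likewise, when a maximal monotone operator on a reflexive space is assumed to be strongly quasibounded, as in [15, 16], the assumption says exactly that $0$ is interior to its domain.

Finally, we consider $C=\{x_0\}$. In this case normal cones suffice as test operators, and the result becomes one on variational inequalities.

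**Definition 13.** Let $K\subseteq X$ be nonempty, closed, and convex, and let $f^*\in X^*$. The problem $\mathrm{VIP}(T,K,f^*)$ is "solvable" if there are $x\in D(T)\cap K$ and $x^*\in Tx$ such that $\langle x^*-f^*,y-x\rangle\ge0$ for all $y\in K$. Equivalently, $f^*\in R(T+\partial I_K)$.

**Theorem 14.** *Let $T$ be maximal monotone, with at least two points in $D(T)$, and let $x_0\in D(T)$. The following are equivalent.*

(i) *$T+A$ is maximal monotone for every maximal monotone $A$ with $x_0\in D(A)$.*

(ii) *$\mathrm{VIP}(T,K,f^*)$ is solvable for every $f^*\in X^*$ and every bounded closed convex set $K\ni x_0$.*

(iii) *$\operatorname{int}D(T)\ne\emptyset$, and $Tx_0+\mathbb Re^*=X^*$ for every nonzero $e^*\in N_{D(T)}(x_0)$.*

*Proof.* Let $x_0=0$. A dense proper barrier cone has empty interior, so (iii) implies (i) by Theorem 8 with $C=\{0\}$. A maximal monotone operator with bounded domain on a reflexive space is surjective [4], so (i) implies (ii).

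Assume (ii). For every bounded closed convex $K$,

$$K\cap D(T)=\{0\}\quad\Longrightarrow\quad T0+N_K(0)=X^*. \tag{12}$$

Let $0\ne e^*\in N_{D(T)}(0)$. Put $u=J^{-1}e^*$ and $K=\{x:\|x-u\|\le\|u\|\}$. If $x\in K\cap D(T)$, then $\langle Ju,u-x\rangle\ge\|u\|^2$ and $\|u-x\|\le\|u\|$, so $x=0$ by strict convexity. Since the norm is smooth, $N_K(0)=-\mathbb R_+e^*$. Now (12) gives $T0+\mathbb Re^*=X^*$.

It remains to find an interior point. Choose $a\in D(T)\setminus\{0\}$, and let

$$Q=\bigcup_{\lambda>0}\lambda\bigl(\Lambda(T)-\tfrac12a\bigr).$$

This convex cone contains $\mathbb Ra$, and hence also $D(T)$. Suppose that there is $v\notin Q$, and put

$$K=\{sa+tv:\ s^2\le t\le1\}.$$

If $sa+tv\in D(T)$ with $t>0$, then $v\in Q$. Therefore $K\cap D(T)=\{0\}$. Every $w^*\in N_K(0)$ satisfies $\langle w^*,sa+s^2v\rangle\le0$ for $|s|\le1$, so $\langle w^*,a\rangle=0$. By (3), $\langle\cdot,a\rangle$ is bounded above on $T0+N_K(0)$, contrary to (12).

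Thus $Q=X$. Theorem 11, applied to a translate of $T$, gives $a/2\in\operatorname{int}D(T)$. □

Condition (iii) does not force $x_0$ to be an interior point.

**Example 15.** Let $H\ne\{0\}$ be a Hilbert space and $X=H\times\mathbb R$. Let $T=\partial\sigma_W$, where $W=\{(\xi,\tau):\tau\le-\frac12\|\xi\|^2\}$. Then $\sigma_W(x,t)=\|x\|^2/(2t)$ for $t>0$, and

$$D(T)=\{(x,t):t>0\}\cup\{0\},\qquad T0=W .$$

The nonzero normals to $D(T)$ at $0$ are the positive multiples of $e^*=(0,-1)$, and $W+\mathbb Re^*=X^*$. By Theorem 14, $T+A$ is maximal for every maximal monotone $A$ whose domain meets $D(T)$.

Yet $T$ is not quasibounded, and (4) fails for $A=\partial I_{\{t\le0\}}$. In particular, the assumption of two common points cannot be removed from Corollaries 9 and 10.

**Corollary 16.** *Let $T$ be maximal monotone, and let $x_0\in D(T)$ satisfy Theorem 14(iii). Let $K\ni x_0$ be bounded, closed, and convex. Let $\phi:X\to\mathbb R$ be continuous and convex, and let $S:K\to X^*$ be bounded, demicontinuous, and pseudomonotone. Then for each $f^*\in X^*$ there are $x\in D(T)\cap K$ and $x^*\in Tx$ such that*

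$$\langle x^*+Sx-f^*,y-x\rangle\ge\phi(x)-\phi(y)\quad\text{for all }y\in K.$$

*Proof.* Since $x_0\in D(\partial(\phi+I_K))$, Theorem 14 shows that $B=T+\partial(\phi+I_K)$ is maximal monotone. By Browder's theorem [4, Theorem 32.A], $B+S$ is surjective whenever $B$ is maximal monotone with $D(B)\subseteq K$ and $K,S$ are as stated. Any solution of $f^*\in Bx+Sx$ satisfies the inequality. □

With $S=0$ and $\phi=0$, Theorem 16 of [2] asserts statement (ii) of Theorem 14 for every maximal monotone $T$. It therefore needs an additional hypothesis: it fails, for example, when $T$ is the normal cone operator of a disc in the plane and $K$ is an externally tangent disc. If $D(T)$ has at least two points and the bounded closed convex set $K$ is only required to contain a given $x_0\in D(T)$, then Theorem 14(iii) is the weakest such hypothesis.
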